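# Worst-case complexity of majorization–minimization generalized Krylov subspace methods for convex ℓp–ℓq optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Error bounds that do not depend on the dimension are derived for the majorization–minimization generalized Krylov subspace (MM-GKS) methods. Consider convex ℓp–ℓq problems for which the matrix norm, the mean square of the solution, and the entries of the optimal residual are bounded. Let $z=\min\{p,q\}$, and match the smoothing parameter to the number of steps $k$. The adaptive method then has error $O(k^{-z})$ per term of the unsmoothed functional for $z>1$, and $O(k^{-1}\log k)$ for $z=1$. No deterministic method with the same number of matrix–vector products improves on the order $k^{-z}$. If the singular values are at most $j^{-\alpha}$ and $(1+\alpha)(2-z)<1$, the adaptive method attains the order $k^{-(1+\alpha)z}$, which is again optimal. For $p=1$, the worst-case errors with adaptive and fixed majorants have exact orders $k^{-1}\log k$ and $k^{-1/2}$, and iterative reweighting with a constant number of inner conjugate gradient steps cannot improve on $k^{-2/3}$. A local result is given for nonconvex problems.

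## 1 Introduction

We study how many matrix–vector products (MVPs) generalized Krylov subspace methods need for the problem

$$
\min_{x\in\mathbb R^n}\mathcal J(x),\qquad \mathcal J(x):=\frac1p\|Ax-b\|_p^p+\frac\mu q\|Lx\|_q^q, \tag{1}
$$

where $A\in\mathbb R^{r\times n}$, $L\in\mathbb R^{s\times n}$, $b\in\mathbb R^r$, $\mu>0$, and $0<p,q\le2$. In image restoration, $A$ models the blur, $b$ is the observed image, and $L$ is a discrete gradient. Throughout,

$$
B:=\begin{bmatrix}A\\L\end{bmatrix},\qquad d:=\begin{bmatrix}b\\0\end{bmatrix},\qquad m:=r+s,\qquad z:=\min\{p,q\}.
$$

The problem is convex when $z\ge1$.

The iteratively reweighted norm (IRN) method [21] replaces a smoothed version of (1) by a sequence of weighted least-squares problems, and starts the conjugate gradient (CG) method afresh for each of them. Lanza et al. [15], building on [14], instead keep a single subspace and append one residual vector after each reweighting. Huang, Lanza, Morigi, Reichel, and Sgallari [10] interpreted this scheme as majorization–minimization (MM) with adaptive majorants (AMM-GKS). They also introduced a version with fixed majorants (FMM-GKS), whose steps are cheaper.

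The convergence proof in [10] applies once the subspace has become all of $\mathbb R^n$, and the behavior of the earlier iterates is left open there. These are the iterates that are used in practice: Table 1 of [10] reports fewer than 300 steps for $n=65{,}536$. The usual theory of Krylov methods does not cover them. The quadratic model changes at every step, so the residuals are not polynomials in one matrix applied to one vector. Nor are they gradients of the objective.

We show that the speed of a Krylov method nevertheless survives the reweighting. The main results are as follows.

(a) For convex problems, the number of AMM-GKS steps is bounded by the *sum* of a reweighting term and a Krylov term (Theorem 4). A bound of the same form holds for all $0<p,q\le2$ near a local minimizer of the smoothed functional with positive definite Hessian (Theorem 6).

(b) Consider the normalized class of convex problems in Definition 1, in which $\sigma_j(B)\le j^{-\alpha}$, and let the smoothing parameter depend on $k$. If $(1+\alpha)(2-z)<1$, then AMM-GKS is optimal up to a constant factor among all deterministic methods that access $B$ through MVPs. For $\alpha=0$ this covers all $1<p,q\le2$. For $\alpha=0$ and $z=1$, it is optimal up to a factor $\log k$ (Theorem 7).

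(c) On this class with $p=1$ and $\alpha=0$, which includes the $\ell_1$–$\ell_1$ model, AMM-GKS is faster by a power of $k$ than the other two methods compared in [10]:

| Method | Worst-case error after $k$ steps |
|---|---|
| FMM-GKS | $\asymp k^{-1/2}$ |
| IRN, constant number of CG steps per reweighting, $k$ in total | $\gtrsim k^{-2/3}$ |
| AMM-GKS | $\asymp k^{-1}\log k$ |
| Best deterministic method with $2k$ MVPs | $\asymp k^{-1}$ |

All results assume exact arithmetic and a fixed $\mu$. They count MVPs and disregard the work on the projected problems.

Sections 2 and 3 treat the majorization and minimization steps, and Sect. 4 combines them into error bounds. Section 5 states the worst-case rates and proves the upper estimates. The examples of Sect. 6 give the lower estimates, and Sect. 7 contains conclusions.

### 1.1 Related work

Buccini and Reichel [2] introduced restarted MM-GKS methods. Pasha, de Sturler, and Kilmer [20] recently proved convergence without filling the space, for a variant that appends the gradient of the objective in place of the residual. Chouzenoux and Pesquet [3] give linear rates for MM subspace methods under strong convexity. We know of no earlier accelerated bound for the iteration of [10,15]. Rates for reweighting with exact inner solves can be found in [1,5], and inner CG solves are analyzed in [7].

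Acceleration through orthogonality of gradients goes back to Nemirovski; see [6,13]. Those methods minimize the objective itself over a subspace, whereas MM-GKS solves one quadratic problem. Lemma 2 bridges this difference. Its determinant argument has precedents for CG [11] and for greedy approximation [4]. Our constant $K_\zeta$ for $\zeta>1$ is of the kind found in [5], and the entropy used for $\zeta=1$ is modeled on the analysis of damped reweighting in [22].

The order $k^{-z}$ is familiar for accelerated gradient methods with smoothing [18,23], and lower bounds for related classes are given in [17,19,23]. Specially designed algorithms that exploit singular value decay are described in [12,16]. Accordingly, Theorem 7(a) serves mainly as a benchmark. The new results concern the performance of AMM-GKS, FMM-GKS, and IRN against it.

## 2 The majorization step

### 2.1 Adaptive and fixed majorants

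Let $(c_i,z_i)=(1,p)$ for $i\le r$ and $(c_i,z_i)=(\mu,q)$ for $i>r$. For $\varepsilon>0$, put

$$
\eta(t):=\sqrt{t^2+\varepsilon^2},\qquad f_\zeta(t):=\frac{\eta(t)^\zeta}{\zeta},\qquad 
\mathcal J_\varepsilon(x):=\sum_{i=1}^m c_if_{z_i}\big((Bx-d)_i\big).
$$

In [10] only exponents at most one are smoothed. We smooth both terms, since the weights would otherwise be unbounded for exponents in $(1,2)$. For the exponent 2, smoothing only adds a constant. We have

$$
f_\zeta'=\eta^{\zeta-2}t,\qquad f_\zeta''=\eta^{\zeta-2}\Big(1-(2-\zeta)\frac{t^2}{\eta^2}\Big)\ge(\zeta-1)\eta^{\zeta-2}. \tag{2}
$$

Define

$$
T^{(A)}(x):=B^T\operatorname{diag}\big(c_i\,\eta((Bx-d)_i)^{z_i-2}\big)B,\qquad 
T:=\varepsilon^{p-2}A^TA+\mu\varepsilon^{q-2}L^TL .
$$

Since $\eta\ge\varepsilon$, for all $0<p,q\le2$,

$$
0\preceq T^{(A)}(x)\preceq T,\qquad \nabla^2\mathcal J_\varepsilon(x)\succeq-T. \tag{3}
$$

Write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M^2:=x^TMx$. The majorant at the iterate $x^{(k)}$ is

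$$
\mathcal Q_k(x):=\mathcal J_\varepsilon(x^{(k)})+\langle\nabla\mathcal J_\varepsilon(x^{(k)}),x-x^{(k)}\rangle+\tfrac12\|x-x^{(k)}\|_{T_k}^2,
$$

with $T_k=T^{(A)}(x^{(k)})$ in the adaptive case and $T_k=T$ in the fixed case. Both choices give $\mathcal Q_k\ge\mathcal J_\varepsilon$, because $f_\zeta$ is a concave function of $t^2$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $T$, continued by zeros, and let

$$
\bar\lambda_h:=(\lambda_1\cdots\lambda_h)^{1/h}\le\lambda_1 .
$$

### 2.2 An inequality for the adaptive weights

In the next result, $t$ and $t'$ stand for an entry of $Bx-d$ at two consecutive iterates, and $\tau$ for the same entry at a comparison vector.

**Proposition 1** *Let $1\le\zeta\le2$ and $t,t',\tau\in\mathbb R$, with $\eta(\tau)\le\Gamma\varepsilon$. Put $w:=\eta(t)^{\zeta-2}$ and $S:=\frac w2(t'-t)^2$. Then*

$$
f_\zeta(t)-f_\zeta(\tau)\le wt'(t-\tau)+\psi(t)-\psi(t')+K_\zeta S. \tag{4}
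$$

*Here $\psi:=0$ and $K_\zeta:=\Gamma^{2-\zeta}/(\zeta-1)$ for $\zeta>1$. For $\zeta=1$, we set $K_1:=1+2\Gamma$ and*

$$
\psi(t):=\eta(t)-\eta(\tau)-\eta(\tau)\log\frac{\eta(t)}{\eta(\tau)}.
$$

*In both cases,*

$$
0\le\psi(t)\le f_\zeta(t)+f_\zeta(\tau)\log\Gamma. \tag{5}
$$

*Proof* Note that $\Gamma\ge1$. The bounds (5) follow from $\log y\le y-1$ and $\eta(\tau)/\eta(t)\le\Gamma$.

Let $\zeta>1$. Between $t$ and $\tau$ we have $\eta\le\max\{\eta(t),\eta(\tau)\}\le\Gamma\eta(t)$, so $f_\zeta''\ge w/K_\zeta$ there by (2). Hence

$$
f_\zeta(t)-f_\zeta(\tau)\le wt'(t-\tau)+w(t-t')(t-\tau)-\frac{w}{2K_\zeta}(t-\tau)^2 .
$$

The last two terms sum to at most $K_\zeta S$.

Let $\zeta=1$, and write $\eta,\eta',\eta_*$ for $\eta(t),\eta(t'),\eta(\tau)$. Then

$$
t'\tau+\varepsilon^2\le\eta'\eta_*,\qquad 
t't+\varepsilon^2=\tfrac12\big(\eta^2+\eta'^2-(t'-t)^2\big)\ge\eta\eta'-\tfrac12(t'-t)^2 .
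$$

With $\rho:=\eta'/\eta$, these give $wt'(t-\tau)\ge\eta'-S-\eta_*\rho$. Therefore

$$
\eta-\eta_*\le wt'(t-\tau)+\eta-\eta'+\eta_*(\rho-1)+S .
$$

From $\log\rho\ge1-1/\rho$ and $|\eta'-\eta|\le|t'-t|$ we obtain

$$
\eta_*(\rho-1-\log\rho)\le\eta_*\frac{(\eta'-\eta)^2}{\eta\eta'}\le2\Gamma S .
$$

Since $\psi(t)-\psi(t')=\eta-\eta'+\eta_*\log\rho$, inequality (4) follows. ∎

## 3 The minimization step

Let $x^{(0)}\in\mathbb R^n$, and let $\mathcal V_0$ be a subspace of $\operatorname{range}(B^T)$, such as the Krylov subspace $\mathcal K_l(A^TA,A^Tb)$ used in [10]. The MM-GKS iteration is

$$
x^{(k+1)}=\arg\min_{x\in\mathcal V_k}\mathcal Q_k(x),\qquad 
r^{(k+1)}=\nabla\mathcal Q_k(x^{(k+1)}),\qquad 
\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{r^{(k+1)}\}. \tag{6}
$$

All $\mathcal V_k$ lie in $\operatorname{range}(B^T)$, where $T_k$ is positive definite, so the iterates are well defined. A step costs one MVP with $B$ and one with $B^T$. The residual satisfies

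$$
r^{(k+1)}=\nabla\mathcal J_\varepsilon(x^{(k)})+T_k(x^{(k+1)}-x^{(k)})\perp\mathcal V_k. \tag{7}
$$

Fix a comparison vector $u\in\mathbb R^n$, which need not be a minimizer. We measure progress by the values of the majorants. For $k\ge1$, let

$$
\Delta_k:=\mathcal Q_{k-1}(x^{(k)})-\mathcal J_\varepsilon(u),\qquad D_k:=\Delta_k-\Delta_{k+1},
$$

$$
E_k:=\mathcal Q_{k-1}(x^{(k)})-\mathcal J_\varepsilon(x^{(k)})\ge0,\qquad S_k:=\tfrac12\|x^{(k+1)}-x^{(k)}\|_{T_k}^2 .
$$

For $k\ge1$ we have $x^{(k)}\in\mathcal V_k$, and thus $\mathcal J_\varepsilon(x^{(k)})-\mathcal Q_k(x^{(k+1)})=S_k$. It follows that

$$
D_k=E_k+S_k,\qquad \Delta_{k+1}\le\mathcal J_\varepsilon(x^{(k)})-\mathcal J_\varepsilon(u)\le\Delta_k. \tag{8}
$$

For each $k\ge1$ with $r^{(k)}\ne0$, put

$$
v_k:=\frac{r^{(k)}}{\|r^{(k)}\|},\qquad \xi_k:=\langle v_k,u\rangle,\qquad \pi_k:=\min_{v\in\mathcal V_{k-1}}\|v_k-v\|_T^2 .
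$$

Set $\xi_k:=0$ otherwise. By (7), the $v_k$ are orthonormal, and

$$
\sum_{k>a}\xi_k^2\le\operatorname{dist}(u,\mathcal V_a)^2\le\|u\|^2,\qquad a\ge0. \tag{9}
$$

The vector $r^{(k)}$ belongs to a majorant that is discarded before the enlarged subspace is used. The next lemma shows that it still forces a decrease comparable to that of a CG step.

**Lemma 2** *Let $0<p,q\le2$, and use either majorant. For $k\ge1$ with $r^{(k)}\neq0$,*

$$
\|r^{(k)}\|^2\le6\pi_kD_k. \tag{10}
$$

*The product of the $\pi_k$ over any $h$ distinct such indices is at most $\bar\lambda_h^{\,h}$. In particular, for $1\le a\le a'$,*

$$
\sum_{k=a}^{a'}|\langle r^{(k)},u\rangle|\le\|u\|\sqrt{6\lambda_1(\Delta_a-\Delta_{a'+1})}. \tag{11}
$$

*Proof* Let $y=v_k-v$ attain the minimum that defines $\pi_k$. Then $y\in\mathcal V_k$ and $\langle r^{(k)},y\rangle=\|r^{(k)}\|$. The function $\mathcal E:=\mathcal Q_{k-1}-\mathcal J_\varepsilon$ is nonnegative, and $\nabla^2\mathcal E\preceq2T$ by (3). Thus, for all real $t$,

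$$
0\le\mathcal E(x^{(k)}-ty)\le E_k-t\langle\nabla\mathcal E(x^{(k)}),y\rangle+t^2\pi_k,
$$

which implies $\langle\nabla\mathcal E(x^{(k)}),y\rangle\le2\sqrt{\pi_kE_k}$. By (7) and $T_k\preceq T$,

$$
\langle\nabla\mathcal J_\varepsilon(x^{(k)}),y\rangle=-\langle T_k(x^{(k+1)}-x^{(k)}),y\rangle\le\sqrt{2\pi_kS_k}.
$$

The two gradients add up to $r^{(k)}$. Hence

$$
\|r^{(k)}\|\le\sqrt{\pi_k}\big(2\sqrt{E_k}+\sqrt{2S_k}\big)\le\sqrt{6\pi_k(E_k+S_k)},
$$

which is (10).

Let $V$ consist of $h$ of the vectors $v_k$, in their natural order. The Gram determinant $\det(V^TTV)$ is the product of the squared $T$-distances of each column from the span of the preceding columns. Each factor is at least the corresponding $\pi_k$. Since $V^TV=I$, Cauchy interlacing gives $\det(V^TTV)\le\lambda_1\cdots\lambda_h$.

Finally, (11) follows from (9), (10), $\pi_k\le\lambda_1$, and the Cauchy–Schwarz inequality. ∎

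**Lemma 3** *Let $a\ge1$ and $K\ge0$. Suppose that*

$$
\Delta_{k+1}\le|\langle r^{(k+1)},u\rangle|+KD_k\qquad\text{for all }k\ge a. \tag{12}
$$

*Then, for all integers $h,\nu\ge1$,*

$$
\Delta_{a+h+\nu}\le\max\left\{\frac{24\,\bar\lambda_h\operatorname{dist}(u,\mathcal V_a)^2}{h^2},\ \Big(\frac{2K}{2K+1}\Big)^{\nu}\Delta_a\right\}.
$$

*Proof* We may assume that $\delta:=\Delta_{a+h+\nu}>0$. Consider the $h+\nu-1$ indices $k=a,\dots,a+h+\nu-2$. If $KD_k>\Delta_{k+1}/2$, then $\Delta_{k+1}<\frac{2K}{2K+1}\Delta_k$. If this happens at least $\nu$ times, the second bound holds.

Otherwise, (12) provides a set $I$ of $h$ indices $j=k+1$ with $\Delta_j\le2\|r^{(j)}\|\,|\xi_j|$. For these, $r^{(j)}\ne0$, and (10) gives

$$
1\le24\,\pi_j\,\xi_j^2\,\frac{D_j}{\Delta_j^2}\le24\,\pi_j\,\xi_j^2\Big(\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\Big).
$$

The differences in parentheses sum to at most $1/\delta$. Take the geometric mean over $j\in I$. Apply Lemma 2 to the $\pi_j$, and the arithmetic–geometric mean inequality to the other two factors. With (9), this yields

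$$
1\le24\,\bar\lambda_h\,\frac{\operatorname{dist}(u,\mathcal V_a)^2}{h}\,\frac1{h\delta},
$$

which is the first bound. ∎

## 4 Convergence analysis

By (8), every bound for $\Delta_k$ below is also a bound for $\mathcal J_\varepsilon(x^{(k)})-\mathcal J_\varepsilon(u)$.

### 4.1 The adaptive case

**Theorem 4** *Let $1\le p,q\le2$ and $u\in\mathbb R^n$, and apply AMM-GKS. Put $\Gamma:=\max_i\eta((Bu-d)_i)/\varepsilon$ and $K:=\max\{K_p,K_q\}$.*

*(a) If $z>1$, then for all integers $h,\nu\ge1$,*

$$
\Delta_{h+\nu+1}\le\max\left\{\frac{24\,\bar\lambda_h\|u\|^2}{h^2},\ \Big(\frac{2K}{2K+1}\Big)^{\nu}\Delta_1\right\}. \tag{13}
$$

*(b) Let $z=1$ and $\delta>0$, and let $\nu\ge0$ be an integer with $\Delta_1\le2^\nu\delta$. Then $\Delta_k\le\delta$ whenever*

$$
k\ge1+9\|u\|\sqrt{\frac{\lambda_1}{\delta}}+\frac{2(1+\log\Gamma)\mathcal J_\varepsilon(u)}{\delta}+(K+4)\nu. \tag{14}
$$

*Proof* Let $k\ge1$. Apply (4) to the $i$th entries $t_i,t_i',\tau_i$ of $Bx^{(k)}-d$, $Bx^{(k+1)}-d$, and $Bu-d$. Multiply by $c_i$ and sum over $i$.

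By (2) and (7), $r^{(k+1)}=B^T(c_iw_it_i')_{i=1}^m$. The first terms on the right of (4) therefore sum to

$$
\langle r^{(k+1)},x^{(k)}-u\rangle=-\langle r^{(k+1)},u\rangle .
$$

The last terms sum to at most $KS_k\le KD_k$. Let $\psi_i$ be the function $\psi$ for the $i$th entry, and put $\Psi_k:=\sum_ic_i\psi_i((Bx^{(k)}-d)_i)$. With (8), we obtain

$$
\Delta_{k+1}\le|\langle r^{(k+1)},u\rangle|+\Psi_k-\Psi_{k+1}+KD_k. \tag{15}
$$

If $z>1$, then $\Psi_k=0$, and Lemma 3 with $a=1$ proves (a).

Let $z=1$ and $P:=(1+\log\Gamma)\mathcal J_\varepsilon(u)$. By (5) and (8), $0\le\Psi_k\le\Delta_k+P$. Suppose that $\Delta_a\le2\theta$ and $\Delta_{a+N+1}>\theta>0$, so that $\Delta_a-\Delta_{a+N+1}<\theta$. Summing (15) over $k=a,\dots,a+N-1$ and using (11) gives

$$
N\theta<\|u\|\sqrt{6\lambda_1\theta}+2\theta+P+K\theta .
$$

Thus $N<X(\theta):=\|u\|\sqrt{6\lambda_1/\theta}+P/\theta+K+2$. Taking $N=\lceil X(\theta)\rceil$ shows that at most $X(\theta)+2$ steps lead from $\Delta_k\le2\theta$ to $\Delta_k\le\theta$. Add these counts for $\theta=2^{\nu-1}\delta,\dots,2\delta,\delta$. Since $\sqrt6/(1-2^{-1/2})<9$, we arrive at (14). ∎

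The first term in (13) has the form of the bound for accelerated gradient methods, with the geometric mean $\bar\lambda_h$ in place of $\lambda_1$. The second term describes the reweighting. Its contraction factor depends on $B$ only through the size of the residual $Bu-d$. The algorithm needs neither $K$ nor any information about the spectrum.

### 4.2 The fixed case

**Theorem 5** *Let $1\le p,q\le2$ and $u\in\mathbb R^n$, and apply FMM-GKS. For every $N\ge1$,*

$$
\Delta_{N+1}\le\frac1N\Big(\tfrac12\|u-x^{(0)}\|_T^2+\|u\|\sqrt{6\lambda_1\max\{\Delta_1,0\}}\Big).
$$

*Proof* Assume that $\Delta_{N+1}>0$. Convexity gives $\mathcal J_\varepsilon(u)\ge\mathcal Q_k(u)-\frac12\|u-x^{(k)}\|_T^2$. Expand $\mathcal Q_k(u)$ about $x^{(k+1)}$ and use $r^{(k+1)}\perp x^{(k+1)}$. For $k\ge0$, this yields

$$
\Delta_{k+1}\le-\langle r^{(k+1)},u\rangle+\tfrac12\|u-x^{(k)}\|_T^2-\tfrac12\|u-x^{(k+1)}\|_T^2 .
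$$

Sum over $k=0,\dots,N-1$, and apply (11) and the monotonicity of $\Delta_k$. ∎

### 4.3 Local convergence without convexity

**Theorem 6** *Let $0<p,q\le2$, and let $T(x)$ denote $T^{(A)}(x)$ or $T$, according to the majorant used. Let $u$ be a stationary point of $\mathcal J_\varepsilon$ in a convex set $\Omega$. Suppose that, for some $\beta,K>0$,*

$$
\nabla^2\mathcal J_\varepsilon(y)\succeq\beta I,\qquad \nabla^2\mathcal J_\varepsilon(y)\succeq T(x)/K\qquad\text{for all }x,y\in\Omega .
$$

*Suppose also that, for some $a\ge1$, the connected component of $\{\mathcal J_\varepsilon\le\mathcal J_\varepsilon(x^{(a)})\}$ containing $x^{(a)}$ lies in $\Omega$. Then $\Delta_{k+N}\le\Delta_k/2$ for all $k\ge a$, where*

$$
N:=\lceil2K+1\rceil+\big\lceil10\sqrt{\lambda_1/\beta}\,\big\rceil .
$$

*Proof* For $k\ge a$, we have $\mathcal J_\varepsilon\le\mathcal Q_k\le\mathcal J_\varepsilon(x^{(k)})$ on the segment from $x^{(k)}$ to $x^{(k+1)}$. The iterates therefore remain in $\Omega$. By Taylor's theorem, (7), and Young's inequality,

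$$
\mathcal J_\varepsilon(x^{(k)})-\mathcal J_\varepsilon(u)\le\langle\nabla\mathcal J_\varepsilon(x^{(k)}),x^{(k)}-u\rangle-\frac{\|x^{(k)}-u\|_{T_k}^2}{2K}\le-\langle r^{(k+1)},u\rangle+KS_k .
$$

Thus (12) holds. Moreover, $\operatorname{dist}(u,\mathcal V_k)^2\le\|u-x^{(k)}\|^2\le2\Delta_k/\beta$. Apply Lemma 3 from the index $k$, with $\nu=\lceil2K+1\rceil$ and $h=\lceil10\sqrt{\lambda_1/\beta}\,\rceil$. ∎

The hypotheses hold whenever an iterate is close enough to a local minimizer of $\mathcal J_\varepsilon$ with positive definite Hessian.

## 5 Worst-case rates

We return to the unsmoothed problem (1).

**Definition 1** Let $1\le p,q\le2$, $\mu=1$, and $\alpha\ge0$. The class $\mathcal P_\alpha$ consists of all problems (1), of any size and possibly with $s=0$, for which the singular values satisfy $\sigma_j(B)\le j^{-\alpha}$ and some minimizer $x^*$ satisfies

$$
\|x^*\|^2\le m,\qquad\|Bx^*-d\|_\infty\le1 .
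$$

The error of $x$ is $\operatorname{err}(x):=(\mathcal J(x)-\mathcal J(x^*))/m$.

**Definition 2** (Worst-case errors)

- $R_k^{\rm AMM}$ and $R_k^{\rm FMM}$ are the values of $\inf_{\varepsilon>0}\sup_{\mathcal P_\alpha}\operatorname{err}(x^{(k)})$ for the two versions of (6), started with $x^{(0)}=0$ and $\mathcal V_0=\operatorname{span}\{A^Tb\}$. Computing $x^{(k)}$ takes at most $2k$ MVPs.
- IRN$(N,\nu)$ starts at zero and performs $N$ outer steps. Each applies $\nu$ unpreconditioned CG steps to the adaptive majorant, beginning at the current iterate. $R_k^{\rm IRN}$ is the infimum of its worst-case error over $\varepsilon>0$ and positive integers $N,\nu$ with $N\nu\le k$.
- $R_k^{\rm opt}$ is the infimum of the worst-case errors of all deterministic algorithms that know $b$ and the dimensions, and access $B$ through at most $2k$ products with $B$ or $B^T$. Other computations are unrestricted.

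**Theorem 7** *Let $1\le p,q\le2$ and $\alpha\ge0$. The following hold for $k\ge2$, with constants that depend only on $p$, $q$, and $\alpha$.*

*(a) $R_k^{\rm opt}\asymp k^{-(1+\alpha)z}$.*

*(b) If $(1+\alpha)(2-z)<1$, then $R_k^{\rm AMM}\asymp k^{-(1+\alpha)z}$.*

*(c) If $z=1$, then $R_k^{\rm AMM}\lesssim k^{-1}\log k$. If $p=1$, this order is exact.*

*(d) $R_k^{\rm FMM}\lesssim k^{-z/2}$. If $p\le q$ and $p<2$, this order is exact.*

*(e) If $p=1$ and $\alpha=0$, then $R_k^{\rm IRN}\gtrsim k^{-2/3}$.*

*Proof* The lower bounds are proved in Sect. 6. For the upper bounds, take $u=x^*$ and $\varepsilon\le1$. From $|t|^\zeta\le\eta(t)^\zeta\le|t|^\zeta+\varepsilon^\zeta$ we get

$$
\operatorname{err}(x^{(k)})\le\Delta_k/m+\varepsilon^z. \tag{16}
$$

Definition 1 implies $\|d\|\le2\sqrt m$ and $T\preceq\varepsilon^{z-2}B^TB$. Since $h!\ge(h/e)^h$, it follows that

$$
\Delta_1\le\mathcal J_\varepsilon(0)\le6m,\qquad\mathcal J_\varepsilon(u)\le2m,\qquad\Gamma\le2/\varepsilon,\qquad\bar\lambda_h\le\varepsilon^{z-2}(e/h)^{2\alpha}.
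$$

Also $\lambda_1\le\varepsilon^{z-2}$. The error never exceeds 7, so it suffices to consider large $k$.

(b) Choose $\varepsilon=k^{-(1+\alpha)}$ and $h=\nu=\lfloor(k-1)/2\rfloor$. The first term in (13) is $\lesssim m\varepsilon^{z-2}k^{-2-2\alpha}=m\varepsilon^z$. Since $K\lesssim k^{(1+\alpha)(2-z)}$, the second is at most

$$
6m\exp\big(-ck^{1-(1+\alpha)(2-z)}\big)\lesssim m\varepsilon^z
$$

for some $c>0$. Now apply (16).

(c) Take $\varepsilon\le1/2$ and $\delta=m\varepsilon$. Then $K\lesssim1/\varepsilon$, and the right-hand side of (14), with the least admissible $\nu$, is at most $C\varepsilon^{-1}\log(1/\varepsilon)$ for some $C\ge1$. The choice $\varepsilon=Ck^{-1}\log k$ satisfies (14), and (16) gives an error of at most $2\varepsilon$.

(d) Theorem 5 and (16) bound the error by a constant times $\varepsilon^{z-2}/k+\varepsilon^z$. Choose $\varepsilon=k^{-1/2}$.

(a) Replace $\mathcal Q_k$ by $\mathcal J_\varepsilon$ in (6) and in the definition of $\Delta_k$. This needs no additional MVPs, because the image under $B$ of a basis of $\mathcal V_k$ is stored. The residuals are now gradients of $\mathcal J_\varepsilon$, and still $r^{(k)}\perp\mathcal V_{k-1}$. With $y$ as in the proof of Lemma 2, the fixed majorant gives

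$$
\mathcal J_\varepsilon(x^{(k+1)})\le\min_t\mathcal J_\varepsilon(x^{(k)}-ty)\le\mathcal J_\varepsilon(x^{(k)})-\frac{\|r^{(k)}\|^2}{2\pi_k},
$$

so (10) remains valid. Convexity gives (12) with $K=0$. Lemma 3 therefore yields $\Delta_{h+2}\le24\bar\lambda_hm/h^2$. Choose $h=k-2$ and $\varepsilon=k^{-(1+\alpha)}$. ∎

The bounds on $x^*$ in Definition 1 are those that an image with bounded gray levels satisfies automatically. Since $u$ is arbitrary in Theorem 4, we can state a result for the initialization of [10] that assumes nothing about the minimizer.

**Corollary 8** *Let $1\le p,q\le2$ and $b\in[0,1]^n$. Let $A\in\mathbb R^{n\times n}$ be nonnegative, with row sums at most one and $\|A\|\le1$, and let $L$ consist of the horizontal and vertical first differences. Apply AMM-GKS with $x^{(0)}=b$, $\mathcal V_0=\mathcal K_l(A^TA,A^Tb)$, and $0<\varepsilon\le1/2$. There is a constant $C$, depending only on $p,q,\mu$, such that*

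$$
\mathcal J(x^{(k)})\le\min_{u\in[0,1]^n}\mathcal J(u)+Cn\varepsilon^z
$$

*for all $k\ge C/\varepsilon$ if $z>1$, and for all $k\ge C\varepsilon^{-1}\log(1/\varepsilon)$ if $z=1$.*

*Proof* For $u\in[0,1]^n$ we have $\|u\|^2\le n$, $\Gamma\le2/\varepsilon$, and $\mathcal J_\varepsilon(u)\lesssim n$. Furthermore, $\lambda_1\le(1+8\mu)\varepsilon^{z-2}$ and $0\le\mathcal J_\varepsilon-\mathcal J\lesssim n\varepsilon^z$. Since $0\in\mathcal V_0$, convexity gives

$$
\Delta_1\le\mathcal Q_0(0)\le\mathcal J_\varepsilon(0)+\tfrac12\|b\|_T^2\lesssim n/\varepsilon .
$$

Apply (13) with $h=\nu=\lceil1/\varepsilon\rceil$, or (14) with $\delta=n\varepsilon$. ∎

Thus the number of basis vectors needed for a given accuracy per pixel does not grow with the size of the image.

## 6 Worst-case examples

The following examples prove the lower bounds in Theorem 7. Examples 2–5 have $s=0$. Examples 2–4 have one unknown and belong to every class $\mathcal P_\alpha$.

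**Example 1** (Arbitrary algorithms) We adapt the resisting oracle technique of [17,19]. Since the $\ell_z$-norm is not rotation invariant, the left vectors are chosen with disjoint supports and many entries of equal modulus.

Let $N:=2k+1$, $\ell:=2N$, $n:=2N+1$, and $\gamma:=(N+1)^{-\alpha}$. Divide $m:=(N+1)\ell$ rows into blocks $0,\dots,N$ of size $\ell$. Block 0 belongs to $A$. The other blocks belong to $A$ if $p\le q$, and to $L$ otherwise. Let

$$
B=\frac1{2\sqrt\ell}\,a_0g_0^T+\frac\gamma{4\sqrt\ell}\sum_{j=1}^Na_j(g_j-g_{j-1})^T,\qquad d=\tfrac12a_0 .
$$

Here $g_0,\dots,g_N$ are orthonormal, and $a_0$ is the indicator of block 0. Each $a_j$ is supported in block $j$, has entries in $[-1,1]$, and has at least $\ell/2$ entries of modulus one.

The two terms of $B$ have norms at most $1/2$ and $\gamma/2$. The first has rank one, and $\operatorname{rank}B\le N+1$. Hence $\sigma_j(B)\le j^{-\alpha}$ for all $j$. The vector $x^*=\sqrt\ell\sum_{j=0}^Ng_j$ satisfies $Bx^*=d$ and $\|x^*\|^2=m$. The problem therefore lies in $\mathcal P_\alpha$, with $\mathcal J(x^*)=0$.

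Fix $g_0$ and a deterministic algorithm. We may assume that it makes exactly $2k$ queries, and we regard its output $\hat x$ as query number $N$. After query $i$ is posed, we choose:

- $g_i$ orthogonal to $g_0,\dots,g_{i-1}$ and to all queries in $\mathbb R^n$ so far;
- $a_i$ as a vertex of the polytope of vectors that are supported in block $i$, have entries in $[-1,1]$, and are orthogonal to all queries in $\mathbb R^m$ so far.

The first choice is possible because $n>2N$. The vertex has at least $\ell-N=\ell/2$ entries $\pm1$. All $g_j$ or $a_j$ with $j\ge i$ are orthogonal to query $i$, so its answer involves only vectors already chosen. The answers are thus consistent with the final matrix.

Put $y_j:=\langle g_j,\hat x\rangle/\sqrt\ell$, so that $y_N=0$. The residual $B\hat x-d$ equals $(y_0-1)a_0/2$ on block 0 and $\gamma(y_j-y_{j-1})a_j/4$ on block $j$. If $y_0\le1/2$, then $\mathcal J(\hat x)\ge\ell/32$. Otherwise $\sum_j|y_j-y_{j-1}|\ge1/2$, and Jensen's inequality gives

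$$
\mathcal J(\hat x)\ge\frac{\ell N}{2z}\Big(\frac\gamma{8N}\Big)^z\ge\frac{\ell N}{256}\Big(\frac\gamma N\Big)^z .
$$

In both cases $\operatorname{err}(\hat x)\ge(\gamma/N)^z/512$. This proves the lower bounds in (a) and (b).

**Example 2** (The smoothing error) Let $1\le p<2$, $\varepsilon>0$, and $\kappa:=\min\{\varepsilon,1/2\}$. Put

$$
\beta:=\frac{f_p'(\kappa/2)}{f_p'(\kappa)}=\frac12\Big(\frac{\kappa^2+\varepsilon^2}{\kappa^2/4+\varepsilon^2}\Big)^{1-p/2}\in[\tfrac12,2^{-p/2}].
$$

Take $A=(\beta,1)^T/\sqrt2$ and $b=(\kappa,-\kappa/2)^T$, and write $x=\sqrt2\,y$. Then $\nabla\mathcal J_\varepsilon(0)=0$, so AMM-GKS, FMM-GKS, and IRN all remain at zero. However,

$$
\mathcal J=\frac1p\big(|\beta y-\kappa|^p+|y+\kappa/2|^p\big)
$$

has the positive derivative $\kappa^{p-1}(2^{1-p}-\beta)$ at $y=0$. It has a minimizer in $[-\kappa/2,0)$, so the problem lies in $\mathcal P_\alpha$. By homogeneity, $\operatorname{err}(0)=\kappa^pG(\beta)$, where $G$ is continuous and positive on $[1/2,2^{-p/2}]$. All iterates therefore satisfy

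$$
\operatorname{err}(x^{(j)})\gtrsim\min\{\varepsilon,1\}^p. \tag{17}
$$

**Example 3** (Adaptive majorants, $p=1$) Let $A=(\beta,1)^T/\sqrt2$ and $b=(0,1)^T$, with $1/2\le\beta<1$, and write $x=\sqrt2\,y$. Then $\mathcal J=\beta|y|+|y-1|$ is minimal at $y=1$, and the error is at least $(1-\beta)/4$ for $y\le1/2$.

Both AMM-GKS and IRN minimize each majorant exactly here, and their iterates $y_j$ lie in $[0,1)$. The ratios $\omega_j:=y_j/(1-y_j)$ satisfy $\omega_0=0$ and

$$
\omega_{j+1}^2=\frac{\beta^2y_j^2+\varepsilon^2}{\beta^4\big((1-y_j)^2+\varepsilon^2\big)}\le\beta^{-2}\omega_j^2+64\varepsilon^2\qquad\text{if }y_j\le\tfrac12 .
$$

Let $k\ge2$, $\beta=k^{-1/(4k)}$, and $\varepsilon\le k^{-3/4}/8$. Induction gives $\omega_j^2\le64\varepsilon^2j\beta^{-2j}\le1$, and hence $y_j\le1/2$, for $j\le k$. The error is then at least $(\log k)/(32k)$. For $\varepsilon>k^{-3/4}/8$ we use (17) instead. Thus, for every $\varepsilon>0$ and $k\ge2$, some problem has

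$$
\operatorname{err}(x^{(j)})\gtrsim k^{-1}\log k\qquad\text{for all }j\le k. \tag{18}
$$

This completes (c). The bound (18) also holds for the outer iterates of IRN.

**Example 4** (Fixed majorants) Let $1\le p<2$. Put $H_0:=\max\{1,(2k)^{1/(2-p)}\varepsilon\}$, $m:=\lceil H_0^2\rceil$, and $H:=\sqrt m\le\sqrt2H_0$. Take $A=(1,0,\dots,0)^T\in\mathbb R^m$ and $b=HA$, so that $x^*=H$. For FMM-GKS, the errors $t_j:=H-x^{(j)}$ obey

$$
t_{j+1}=t_j-\varepsilon^{2-p}f_p'(t_j),\qquad t_0=H .
$$

They stay in $[0,H]$ and decrease by at most $\varepsilon^{2-p}H^{p-1}\le H/(2k)$ per step. Hence $t_k\ge H/2$, and

$$
\operatorname{err}(x^{(k)})\ge H^{p-2}/8\gtrsim\min\{1,\varepsilon^{p-2}/k\}.
$$

This is $\gtrsim k^{-p/2}$ for $\varepsilon\le k^{-1/2}$, and (17) gives the same order for larger $\varepsilon$. This completes (d).

This example has one large data entry. For $p=1$ no such entry is needed. Apply FMM-GKS to the problem of Example 3, with $1-\beta=1/(2\sqrt k)$ and $\varepsilon\le1/(16\sqrt k)$. A step changes $y$ by

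$$
\frac{\varepsilon}{1+\beta^2}\big(f_1'(1-y)-\beta f_1'(\beta y)\big).
$$

This is always at most $2\varepsilon$. For $y\ge1/4$ it is at most $\varepsilon(1-\beta+4\varepsilon)$, because $f_1'(t)\ge1-\varepsilon/t$ for $t>0$. Thus $y_k\le\frac14+\frac18+\frac3{64}<\frac12$, and the error is at least $1/(8\sqrt k)$.

**Example 5** (IRN, $p=1$, $\alpha=0$) We use the classical worst-case residuals for CG and restarted CG [8,9]. Their spectral weights are realized by multiplicities, so that reweighting has no effect.

Given $N$ and $\nu$, let $\lambda:=1/(4N\nu^2)$. For nodes $\theta_0<\dots<\theta_\nu$ in $[\lambda,1]$ with Lagrange polynomials $l_i$, put $\Lambda:=\sum_i|l_i(0)|$. The numbers $l_i(0)$ alternate in sign. If the nodes are the extreme points of the Chebyshev polynomial of degree $\nu$ for $[\lambda,1]$, then $\Lambda$ is the modulus of that polynomial at zero. Consequently,

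$$
\Lambda=\cosh\big(2\nu\operatorname{artanh}\sqrt\lambda\big)\le\exp(32\nu^2\lambda/9)<e^{1/N},
$$

where we used $\cosh t\le e^{t^2/2}$ and $\operatorname{artanh}t\le4t/3$ for $0\le t\le1/2$. By continuity, we can choose rational nodes with $\Lambda<e^{1/N}$.

Take positive integers $n_i$ proportional to $|l_i(0)|$. Let $A$ be diagonal, with the entry $\sqrt{\theta_i}$ repeated $n_i$ times, and let every entry of $b$ equal $\sqrt\lambda$. The solution $A^{-1}b$ has entries in $(0,1]$, so the problem lies in $\mathcal P_0$.

Suppose that all entries of $t=Ax-b$ have the same nonzero modulus, as they do for $x=0$. Then the weights are all equal, whatever the value of $\varepsilon$. Therefore $\nu$ CG steps replace $t$ by $P(A^2)t$, where $P$ minimizes $\sum_in_iP(\theta_i)^2$ among polynomials of degree at most $\nu$ with $P(0)=1$. By the Cauchy–Schwarz inequality,

$$
1=\Big(\sum_il_i(0)P(\theta_i)\Big)^2\le\Lambda\sum_i|l_i(0)|P(\theta_i)^2,
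$$

with equality exactly for $P(\theta_i)=\operatorname{sign}(l_i(0))/\Lambda$. Each outer step thus divides all moduli by $\Lambda$. After $N$ outer steps,

$$
\operatorname{err}=\sqrt\lambda\,\Lambda^{-N}\ge\frac1{2e\,\nu\sqrt N}.
$$

By (18) with $k=N+1$, the worst-case error is also $\gtrsim1/N$. For $N\nu\le k$,

$$
\max\Big\{\frac1{\nu\sqrt N},\frac1N\Big\}\ge\Big(\frac1{\nu\sqrt N}\Big)^{2/3}\Big(\frac1N\Big)^{1/3}=(N\nu)^{-2/3}\ge k^{-2/3}.
$$

This proves (e) and completes the proof of Theorem 7.

## 7 Conclusions

For convex problems, we have bounded the error of the MM-GKS iterates before the subspace fills the space, which was the question left open in [10]. On the class $\mathcal P_0$, one new vector per reweighting suffices for the optimal order of MVPs when $z>1$, and for that order up to a logarithm when $z=1$. For $p=1$, a power of $k$ is lost if the adaptive majorant is replaced by the fixed one, or if the growing subspace is replaced by CG cycles of constant length. These are worst-case counts of MVPs, and they do not conflict with the shorter computing times of FMM-GKS reported in [10].

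Some cases remain open. We have not determined the exact rate of AMM-GKS for $z>1$ with $(1+\alpha)(2-z)\ge1$, or whether the bounds in Theorem 7(c) and (d) are exact for $q<p$. The lower bound for IRN does not cover varying inner iteration counts. For nonconvex problems, our rate is local.
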